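\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Exact Convex Reformulations of Clipped Linear Neural Networks\\ Must Grow with the Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prakhya and Yurtsever reformulated the training of a deep linear network as a completely positive program whose size does not depend on the depth, and asked about constrained networks. We prove that depth independence is impossible once every weight is restricted to $[-1,1]$, unless some layer has a single neuron. Fix input and output dimensions of at least two, and let $N$ be the depth. Among lifts whose value is determined by their rank-one points, as theirs is, the least order is $\Theta(\log N)$ at hidden width two, and $\Theta(N)$ at hidden width three or any larger fixed odd width. For general completely positive lifts, the cube roots of these lower bounds hold. The linear bound comes from exponentially many isolated predictors of maximal determinant. The logarithmic construction comes from a normal form that writes every width-two predictor as a bounded product of matrix powers.
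\end{abstract}

\section{Introduction}

We study an $N$-layer fully connected linear network, $N\ge2$, trained with clipped weights:
\begin{equation}\label{eq:train}
\min_{W_1,\dots,W_N}\ \frac1{2n}\bigl\|W_N\cdots W_1X-Y\bigr\|_F^2
\qquad\text{s.t.}\qquad W_k\in[-1,1]^{d_k\times d_{k-1}}.
\end{equation}
The columns of $X\in\R^{d_0\times n}$ and $Y\in\R^{d_N\times n}$ form the samples $(x_i,y_i)$, and $r:=\min_{0\le k\le N}d_k$ is the bottleneck width. Clipping is used, for example, in Wasserstein GANs \cite{wgan} and in training binary networks \cite{binary}. Other clipping thresholds reduce to \eqref{eq:train} by rescaling.

Without the constraint, the predictors $W_N\cdots W_1$ are the matrices of rank at most $r$. Prakhya and Yurtsever \cite{PY} used this to obtain an exact completely positive (CP) program of order $1+3(d_0+d_N)^2$, whatever the depth. They proposed constrained and regularized networks as the setting in which such lifts might become useful.

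We show that their size guarantee cannot be extended to \eqref{eq:train} by any choice of lift in a broad class. For every architecture with $r\ge2$, the order must grow with $N$. We also find the rate of growth, which changes exponentially between hidden widths two and three. At width three, a rank-one lift can do no better, up to a constant factor, than one that keeps a variable for every weight. This holds already with two inputs and two outputs.

\subsection{Related Work}

The closest work is \cite{PY}, which specializes the framework of Bai, Mitchell and Pang \cite{bai}, itself an extension of Burer's theorem \cite{burer}. Our conversion of quadratic equations into a lift is a simple case of their method. Compact semidefinite relaxations of low-rank problems appear in \cite{cory}. For general networks with bounded weights, Bienstock, Mu\~noz and Pokutta \cite{bienstock} construct approximate linear programs of size exponential in the number of weights. The complexity of training linear networks on general graphs is studied in \cite{akm,brand}.

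Strong lower bounds are known for semidefinite formulations \cite{lrs,kothari}, and CP cones over symmetric cones of rank at least five have no semidefinite representation \cite{nishijima}. These results do not limit programs that may use a CP cone itself. We know of no earlier lower bound on such programs in terms of network depth.

We borrow three techniques. Bounding the size of a lift through quantifier elimination is due to Gouveia, Parrilo and Thomas \cite{gpt}; see also \cite{fawzi}. Our area inequality uses Mahler's method of sliding a vertex of a polygon \cite{mahler}. Rewriting a walk as a short path with repeated cycles is standard for counter automata \cite{blondin}. The new part is the analysis of products of clipped matrices in Propositions~\ref{prop:contact}--\ref{prop:normal}.

\subsection{Notation}

We write $\mathbb S^p$ and $\mathbb S^p_+$ for the symmetric and positive semidefinite matrices of order $p$, $e_i$ for a coordinate vector, and $\one$ for an all-ones vector. The operator $\diag$ extracts the diagonal of a matrix or forms a diagonal matrix from a list. The compact set of predictors feasible in \eqref{eq:train} is
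\[
\F:=\{W_N\cdots W_1: W_k\in[-1,1]^{d_k\times d_{k-1}}\}.
\]
We put $\B:=[-1,1]^{2\times2}$, write $\B^\ell$ for the set of products of $\ell$ elements of $\B$, and let $H:=\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$, so that $H^2=2I$. The \emph{complexity} of a semialgebraic set is the least $D\ge2$ such that the set is a Boolean combination of sign conditions on at most $D$ nonzero polynomials of degree at most $D$. Every boundary point of the set is a zero of one of these polynomials.

\section{The Size of Exact Reformulations}

We first specify the programs to which the bounds apply.

\begin{definition}
A closed convex cone $\K\subseteq\R^p$ is \emph{admissible} if $\K=\psi(\R^p)$ for a polynomial map $\psi$ of degree at most two. Its completely positive cone is $\mathcal{CP}_\K:=\conv\{zz^\top:z\in\K\}$.
\end{definition}

Lines, half-lines, second-order cones, positive semidefinite cones and their products are admissible. In particular, so is the cone used in \cite{PY}.

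\begin{definition}
Fix the widths $d_0,\dots,d_N$. An \emph{exact lift of order $p$} consists of an admissible cone $\K\subseteq\R^p$, an affine space $\mathcal A\subseteq\mathbb S^p$, and an affine function $f_{x,y}$ on $\mathbb S^p$ for each possible sample $(x,y)$, such that for every data set the optimal value of \eqref{eq:train} equals
\begin{equation}\label{eq:lift}
\inf\Bigl\{\frac1n\sum_{i=1}^n f_{x_i,y_i}(Z): Z\in\mathcal A\cap\mathcal{CP}_\K\Bigr\}.
\end{equation}
The lift \emph{uses $\rho$ atoms} if, for every data set, the infimum is unchanged when $Z$ is restricted to sums of $\rho$ matrices $zz^\top$ with $z\in\K$. A \emph{rank-one lift} is an exact lift that uses one atom.
\end{definition}

Let $\omega$ be the largest length of a sequence $0<k_1<\dots<k_\omega<N$ such that all widths $d_{k_i}$ are odd and the indices $k_i$ alternate in parity. If all hidden widths are odd, then $\omega=N-1$.

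\begin{theorem}[Dependence on the depth]\label{thm:main}
The following hold with absolute constants.
\begin{enumerate}
\item[(i)] If $r\ge2$, every exact lift of order $p$ that uses $\rho$ atoms satisfies
\[
p\rho=\Omega(\log N+\omega).
\]
\item[(ii)] If $r=1$, there is a rank-one lift of order $O(d_0d_N)$.
\item[(iii)] If all hidden widths equal two, there is a rank-one lift of order $O(d_0d_N+\log N)$.
\item[(iv)] If all widths are at most $m$, there is a rank-one lift of order $O(m^3N)$.
\end{enumerate}
\end{theorem}

By Carath\'eodory's theorem, every exact lift uses $p(p+1)/2\le p^2$ atoms. We therefore obtain the following rates.

\begin{corollary}[Constant hidden width]
Fix $d_0,d_N\ge2$ and a common hidden width $m$. As $N\to\infty$, the least order of a lift satisfies:
\begin{center}
\begin{tabular}{lll}
\toprule
hidden width & rank-one lifts & all exact lifts\\
\midrule
$m=1$ & $\Theta(1)$ & $\Theta(1)$\\
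$m=2$ & $\Theta(\log N)$ & $\Omega(\log^{1/3}N)$ and $O(\log N)$\\
$m\ge3$ odd & $\Theta(N)$ & $\Omega(N^{1/3})$ and $O(N)$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{remark}[Scope of the lower bound]
The bound is unconditional. The lift may have arbitrary real coefficients, and $f_{x,y}$ may depend on the sample in any way. The program of \cite{PY} is a rank-one lift of the unclipped problem, since its rank-one feasible points are the feasible points of the underlying quadratic program. Semidefinite programs are the case $\K=\R^p$, where $p$ atoms suffice.
\end{remark}

\begin{remark}[Role of the constraint]
Bounded weights alone do not force growth. If all widths are equal and each layer has spectral norm at most one, the set of predictors is the same at every depth.
\end{remark}

We begin the proof by turning quadratic descriptions of $\F$ into lifts, which gives (ii) and (iv). We then show that a small lift forces $\F$ to have small complexity. Two features of the boundary of $\F$ give the two terms in (i). The last subsection proves the normal form behind (iii).

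\subsection{From Quadratic Equations to Lifts}

A \emph{description of size $\nu$} expresses $\F$ as a linear image of the solution set of equations that are affine in $\xi_1,\dots,\xi_\nu,\xi_1^2,\dots,\xi_\nu^2$. A multiplication costs a bounded number of variables, because $2\xi\xi'=(\xi+\xi')^2-\xi^2-\xi'^2$. The constraints $|w|\le1$ and $\beta\in\{0,1\}$ are written as $w^2+s^2=1$ and $\beta^2=\beta$.

\begin{lemma}\label{lem:up}
A description of size $\nu$ gives a rank-one lift of order $3\nu+1$.
\end{lemma}

\begin{proof}
Let $\K=\R_+\times(\mathbb S^2_+)^\nu$. A point $z\in\K$ consists of a scalar $t$ and blocks $\left[\begin{smallmatrix}t_i&\xi_i\\ \xi_i&\zeta_i\end{smallmatrix}\right]$. Let $M(\xi)$ be the linear map in the description. In its equations, replace $\xi_i^2$ by $\zeta_i$ and multiply the constant terms by $t$, obtaining linear forms $g_j(z)$. Every summand of the quadratic form
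\[
\Phi(z)=\sum_i(t_i\zeta_i-\xi_i^2)+\sum_i(t_i-t)^2+\sum_jg_j(z)^2
\]
is nonnegative on $\K$. Its zeros in $\K$ with $t=1$ correspond to the solutions of the description.

Regard quadratic forms in $z$ as linear functions of $Z$. Define $\mathcal A$ by the lifted equations $t^2=1$ and $\Phi=0$, and let $f_{x,y}$ be the lift of $\frac12\|M(\xi)x-ty\|^2$. Each $M\in\F$ gives a feasible rank-one point with the same loss. Conversely, all atoms of a feasible $Z$ are zeros of $\Phi$, and their values of $t^2$ sum to one. An atom with $t>0$ contributes $t^2$ times the loss of $M(\xi/t)\in\F$. An atom with $t=0$ contributes a nonnegative amount. The optimal values therefore agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iv)]
Multiplying out the layers gives a description of size $O(m^3N)$, which proves (iv). For (ii), put $\gamma=d_1\cdots d_{N-1}$. All entries of a predictor have modulus at most $\gamma$. A predictor of rank at most one thus has the form
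\begin{equation}\label{eq:rankone}
\gamma uv^\top=(u\one^\top)(\one\one^\top)\cdots(\one\one^\top)(\one v^\top),
\qquad u\in[-1,1]^{d_N},\quad v\in[-1,1]^{d_0},
\end{equation}
and the factorization shows that all such matrices lie in $\F$. For $r=1$ this is a description of size $O(d_0d_N)$.
\end{proof}

\subsection{From Lifts to Polynomial Inequalities}

For the lower bound we may assume $d_0=d_N=2$. Indeed, padding two-dimensional samples with zeros turns a lift for larger dimensions into one for $d_0=d_N=2$, because the extra rows of $W_N$ can be set to zero. Until (i) is proved, we make this assumption and suppose that $r=2$.

We use effective quantifier elimination in the following form \cite{renegar}, \cite[Theorem~14.16]{bpr}. Consider a prenex formula with $\ell\ge1$ free variables and at most two quantifier blocks, of sizes at most $k_1,k_2\ge1$. If it involves at most $D\ge2$ real polynomials of degree at most $D$, then the set it defines has complexity $D^{O(\ell k_1k_2)}$, with an absolute implied constant.

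\begin{lemma}\label{lem:down}
If an exact lift of order $p$ uses $\rho$ atoms, then $\F$ has complexity $2^{O(p\rho)}$.
\end{lemma}

\begin{proof}
Choose an integer $R$ such that $\F\subset U:=\{T\in\R^{2\times2}:\|T\|_F<R/2\}$. For $T\in U$, give the eight samples $(e_j,\pm Re_i)$ the positive frequencies $\frac18\pm\frac{T_{ij}}{4R}$. The corresponding average loss of a predictor $M$ is
\[
\tfrac14\|M-T\|_F^2+g(T),\qquad g(T):=\tfrac12R^2-\tfrac14\|T\|_F^2.
\]
Let $f_T$ be the same average of the eight functions $f_{e_j,\pm Re_i}$. It depends affinely on $T$. For $u=(u_1,\dots,u_\rho)\in\R^{p\rho}$, put $Z(u)=\sum_l\psi(u_l)\psi(u_l)^\top$, and define
\[
v(T):=\inf\{f_T(Z(u)):Z(u)\in\mathcal A\}.
\]
For rational $T$, the frequencies come from a finite data set, so exactness gives
\[
v(T)=\tfrac14\dist(T,\F)^2+g(T).
\]
The function $v$ is concave and finite at the rational points of $U$. Hence it is finite and continuous on $U$, and the identity holds throughout $U$. It follows that $T\in\F$ if and only if $T\in U$ and
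\[
\forall\varepsilon>0\ \ \exists u\in\R^{p\rho}:\quad
\dist(Z(u),\mathcal A)^2=0\quad\text{and}\quad f_T(Z(u))<g(T)+\varepsilon.
\]
This formula involves four polynomials of degree at most eight. Quantifier elimination gives the claim.
\end{proof}

\subsection{The Logarithmic Lower Bound}

The network has $\Pi=d_0\cdots d_N$ paths from an input to an output. The weight of a path is the product of its edge weights, and $\one^\top M\one$ is the sum of all path weights. Define the \emph{deficit} of $M\in\F$ as $\Pi-\one^\top M\one\ge0$.

\begin{proposition}[Contact of order $N$]\label{prop:contact}
For $0<\varepsilon\le\frac12$, let $\varphi(\varepsilon)$ be the largest value of $|\det M|$ among predictors of deficit $\varepsilon$. There are constants $c_1,c_2>0$, depending on the architecture, such that $c_1\varepsilon^N\le\varphi(\varepsilon)\le c_2\varepsilon^N$.
\end{proposition}

\begin{proof}
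If the deficit is $\varepsilon$, every path weight lies in $[1-\varepsilon,1]$. Fix $k$. For each neuron $j$ of layer $k-1$, choose a path to it from an input, of weight $\alpha_j$. For each neuron $i$ of layer $k$, choose a path from it to an output, of weight $\beta_i$. Empty paths have weight one. The matrix with entries $\beta_i(W_k)_{ij}\alpha_j\in[1-\varepsilon,1]$ has $2\times2$ minors of modulus at most $2\varepsilon$. Since $|\alpha_j\beta_i|\ge\frac12$, the $2\times2$ minors of $W_k$ have modulus at most $8\varepsilon$. The Cauchy--Binet formula gives the upper bound.

For the lower bound, let $U_k=[\one\ \ e_1]\in\R^{d_k\times2}$ and take
\[
W_k=\one\one^\top-\eta e_1e_1^\top=U_k\diag(1,-\eta)U_{k-1}^\top,\qquad 0\le\eta\le1.
\]
As $\det(U_k^\top U_k)=d_k-1\ge1$, we have $|\det M|\ge\eta^N$. The deficit is continuous in $\eta$ and lies between $\eta$ and $N\Pi\eta$. It therefore equals $\varepsilon$ for some $\eta\ge\varepsilon/(N\Pi)$.
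\end{proof}

\begin{proof}[Proof that $p\rho=\Omega(\log N)$]
By Lemma~\ref{lem:down} and one more quantifier elimination, the planar set
\[
\{(\Pi-\one^\top M\one,\ |\det M|):M\in\F\}
\]
has complexity $2^{O(p\rho)}$. The points $(\varepsilon,\varphi(\varepsilon))$ lie on its boundary, so one of its defining polynomials vanishes at these points along a sequence $\varepsilon\to0$. Suppose this polynomial has degree less than $N$. Its monomials $\varepsilon^i\varphi(\varepsilon)^j$ then have pairwise distinct orders of vanishing $i+Nj$. The one of lowest order dominates for small $\varepsilon$, which is a contradiction. Thus $N\le2^{O(p\rho)}$.
\end{proof}

\subsection{The Linear Lower Bound}

We next study the predictors of maximal determinant. They are controlled by an inequality in the plane.

\begin{lemma}[Area inequality]\label{lem:area}
If $a_1,\dots,a_m$ lie in a convex polygon $P=-P\subset\R^2$, then
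\[
\sum_{i<j}|\det(a_i,a_j)|\le\tfrac12\lfloor m^2/4\rfloor\area(P).
\]
\end{lemma}

\begin{proof}
If $P$ has area zero, both sides vanish. Otherwise we use induction on the number of vertices. The sum is convex in each $a_i$, so we may assume that all $a_i$ are vertices. If $P=\conv\{\pm u,\pm v\}$ and $l$ of the points equal $\pm u$, the sum is $l(m-l)|\det(u,v)|$. Since $\area(P)=2|\det(u,v)|$, the claim holds.

Suppose $P$ has at least six vertices, and let $v$ be a vertex with neighbors $v_-$ and $v_+$. Move $\pm v$ to $\pm(v+\theta(v_+-v_-))$, together with the points $a_i$ located there. The polygon stays convex, with constant area, for $\theta$ in a compact interval containing zero. At either endpoint, $v_-$ or $v_+$ ceases to be a vertex. Each determinant in the sum is affine in $\theta$, since those between two moving points remain zero. The sum is therefore convex in $\theta$ and is largest at an endpoint, where the induction hypothesis applies.
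\end{proof}

\begin{proposition}[Isolated maximizers]\label{prop:det}
Let $\mu_k=\lfloor d_k^2/4\rfloor$. The maximum of $|\det M|$ over $\F$ is $\Delta=2^N\mu_1\cdots\mu_{N-1}$. The set of maximizers is finite and has at least $2^\omega$ elements.
\end{proposition}

\begin{proof}
\emph{Upper bound.} Let $a_1,\dots,a_{d_k}\in\R^2$ be the rows of $W_k\cdots W_1$, with the empty product equal to $I$. Define
\[
P_k=\conv\{\pm a_1,\dots,\pm a_{d_k}\},\qquad Q_k=\sum_i[-1,1]a_i.
\]
The weight constraint gives $P_{k+1}\subseteq Q_k$. The area formula for zonotopes and Lemma~\ref{lem:area} give
\begin{equation}\label{eq:areas}
\area(P_{k+1})\le\area(Q_k)=4\sum_{i<j}|\det(a_i,a_j)|\le2\mu_k\area(P_k),\qquad 1\le k<N.
\end{equation}
Since $P_1\subseteq Q_0=[-1,1]^2$ and $\area(P_N)=2|\det M|$, we obtain $|\det M|\le\Delta$.

\emph{Finiteness.} If $|\det M|=\Delta$, all these inequalities are equalities, and $P_{k+1}=Q_k$ for $0\le k<N$. The polygon $P_N$ is a parallelogram. If $Q_k$ is a parallelogram, the rows $a_i$ lie on two lines, so $P_k$ is a parallelogram as well. By backward induction, all $P_k$ are parallelograms.

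For $1\le k<N$, write $P_k=\conv\{\pm u,\pm v\}$, and let $l$ and $l'$ count the nonzero rows on the lines through $u$ and $v$. Then $Q_k=[-\alpha,\alpha]u+[-\beta,\beta]v$ with $\alpha\le l$ and $\beta\le l'$. Equality in \eqref{eq:areas} means $\alpha\beta=\mu_k\ge ll'$, so $\alpha=l$ and $\beta=l'$. Each $P_k$ thus leaves finitely many choices for $P_{k+1}$. As $P_1=[-1,1]^2$ and the rows of $M$ are vertices of $P_N$, there are finitely many choices for $M$.

\emph{Construction.} For each hidden layer, let $D_k$ be diagonal with entries $\lfloor d_k/2\rfloor$ and $\lceil d_k/2\rceil$, in either order. Write $D_k=E_k^\top E_k$, where each row of $E_k\in\R^{d_k\times2}$ is $e_1^\top$ or $e_2^\top$, and put $E_0=E_N=I$. The layers $W_k=E_kHE_{k-1}^\top$ have entries $\pm1$ and give
\[
M=HD_{N-1}H\cdots D_1H,\qquad|\det M|=\Delta.
\]

Split the list of hidden layers of odd width into maximal runs whose indices have equal parity. There are $\omega$ runs. Let $\Gamma_i$ be the product of the $D_k$ in run $i$. The matrices $D_k$ for layers of even width are scalar, and so is $H^2$. Hence, up to invertible left and right factors that do not depend on our choices, $M$ equals
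\begin{equation}\label{eq:word}
(\Gamma_\omega H)\cdots(\Gamma_1H).
\end{equation}
For odd $d_k$, exactly one diagonal entry of $D_k$ is odd. Choose $j_i\in\{1,2\}$, and place that entry in position $j_i$ throughout run $i$. Then $\Gamma_iH\equiv e_{j_i}\one^\top\pmod2$, so the product \eqref{eq:word} is congruent to $e_{j_\omega}\one^\top$. It therefore determines $j_\omega$. Cancelling $\Gamma_\omega H$ over $\mathbb Q$ and repeating recovers all $j_i$. The $2^\omega$ choices give distinct predictors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Choose a linear functional that is injective on the finite set $\{M\in\F:(\det M)^2=\Delta^2\}$. By Lemma~\ref{lem:down} and quantifier elimination, the image of this set in $\R$ has complexity $D=2^{O(p\rho)}$. Each of its points is a boundary point, so $2^\omega\le D^2$. Thus $p\rho=\Omega(\omega)$. Together with the logarithmic bound, this proves (i).
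\end{proof}

\subsection{A Normal Form at Width Two}

At width two, the layers can be arranged in a bounded number of periodic stretches.

\begin{proposition}[Normal form]\label{prop:normal}
There is an absolute constant $\kappa$ such that, for all $N\ge1$, every $M\in\B^N$ can be written as
\[
M=\lambda B_1^{n_1}\cdots B_\kappa^{n_\kappa},\qquad
0\le\lambda\le1,\quad B_i\in\B^{\ell_i},\quad\sum_i\ell_in_i=N,
\]
with integers $1\le\ell_i\le\kappa$ and $n_i\ge0$.
\end{proposition}

To prove this, we attach a Lagrange multiplier to each hidden layer of an extremal network. Away from the ends, these multipliers take a bounded number of values. Stretches of the network that begin and end at the same multiplier commute, which lets us collect them into powers.

\subsubsection{Extremal Factorizations}

Call a factorization $M=W_L\cdots W_1$ into $L\ge9$ invertible elements of $\B$ \emph{extremal} if
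\begin{enumerate}
\item[(E1)] $\lambda M\notin\B^L$ for every $\lambda>1$;
\item[(E2)] no three consecutive factors have their product in $2\B$;
\item[(E3)] no factorization of $M$ into $L$ elements of $\B$ has more entries equal to $\pm1$.
\end{enumerate}
Fix such a factorization. We call $W_2,\dots,W_{L-1}$ its \emph{inner} layers, and call an entry \emph{free} if its modulus is less than one.

By (E1), the factorization and $\lambda=1$ solve the problem of maximizing $\lambda$ subject to $W_L\cdots W_1=\lambda M$ and $W_k\in\B$. The Fritz John conditions \cite{mf} give a multiplier $\Lambda\in\R^{2\times2}$ for the equality such that
\begin{equation}\label{eq:sign}
(W_k)_{ij}=\operatorname{sign}(G_k)_{ji}\ \text{ whenever }(G_k)_{ji}\ne0,
\qquad G_k:=W_{k-1}\cdots W_1\Lambda W_L\cdots W_{k+1}.
\end{equation}
Here $\Lambda\ne0$, since otherwise stationarity and complementary slackness would force all other multipliers to vanish. Define the \emph{states}
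\[
S_k:=W_kG_k=G_{k+1}W_{k+1},\qquad1\le k<L.
\]
They satisfy $S_k=W_kS_{k-1}W_k^{-1}$, so they share their trace and their determinant $\delta$.

By \eqref{eq:sign}, the diagonal entries of $S_k$ are the $\ell_1$ norms of the columns of $G_k$, and also of the rows of $G_{k+1}$. Since all weights have modulus at most one, the two expressions for $S_k$ give
\begin{equation}\label{eq:dom}
\max\{|(S_k)_{12}|,|(S_k)_{21}|\}\le\min\{(S_k)_{11},(S_k)_{22}\}.
\end{equation}
The trace is positive, and we scale $\Lambda$ so that it equals one. We may \emph{relabel} hidden layer $k$ by a signed permutation matrix $\Sigma$, replacing $W_k$ by $\Sigma W_k$ and $W_{k+1}$ by $W_{k+1}\Sigma^\top$. This preserves extremality and \eqref{eq:sign}, and conjugates $S_k$ by $\Sigma$.

\begin{lemma}\label{lem:free}
Every inner layer has a free entry, and $\delta\ne0$.
\end{lemma}

\begin{proof}
An invertible layer $W_k$ without free entries has rows $\pm(1,1)$ and $\pm(1,-1)$. For $u,v\in[-1,1]^2$ it satisfies $|u^\top W_kv|\le|v_1+v_2|+|v_1-v_2|\le2$. If it were inner, we would have $W_{k+1}W_kW_{k-1}\in2\B$, contrary to (E2). So every inner layer $W_k$ has a free entry, and $G_k$ has a zero entry by \eqref{eq:sign}.

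Suppose $\delta=0$. Each such $G_k$ then has rank one, and hence a zero row or column. By \eqref{eq:dom}, at least one of $S_{k-1},S_k$ is a coordinate projection $e_ie_i^\top$. Among $S_1,\dots,S_5$ there are therefore two coordinate projections $S_k,S_{k+2}$: take $S_2,S_4$ if both qualify, and otherwise take the neighbors of one that does not. The product $W_{k+2}W_{k+1}$ conjugates $S_k$ to $S_{k+2}$, so it has one nonzero entry in each row. Its entries have modulus at most two. Thus $W_{k+2}W_{k+1}W_k\in2\B$, again contrary to (E2).
\end{proof}

All $G_k$ are consequently invertible, so no row or column of $W_k$ has two free entries. An inner layer is of one of two kinds.
\begin{itemize}
\item A \emph{tight} layer has exactly one free entry, say $(W_k)_{ij}$. Then $(G_k)_{ji}=0$, so column $i$ of $S_k=W_kG_k$ is a multiple of the column of $W_k$ without a free entry. Hence \emph{$S_k$ has a column whose entries have equal modulus}. In the same way, \emph{$S_{k-1}=G_kW_k$ has a row whose entries have equal modulus}.
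\item A \emph{loose} layer has two free entries, in different rows and columns. After relabeling hidden layer $k$, the matrix $G_k$ is positive diagonal and $W_k$ has unit diagonal. If we relabel a run of loose layers from first to last, the identity $W_kG_k=G_{k+1}W_{k+1}$ shows that they share one matrix $G_k=G=\diag(a,b)$, with $a+b=1$.
\end{itemize}

\begin{lemma}\label{lem:loose}
No three consecutive inner layers are loose.
\end{lemma}

\begin{proof}
Suppose otherwise, relabel as above, and put $q=b/a$. Since $W_{k+1}=G^{-1}W_kG$ along the run, the three layers are, from first to last,
\[
W_-=\begin{bmatrix}1&s/q\\tq&1\end{bmatrix},\qquad
W=\begin{bmatrix}1&s\\t&1\end{bmatrix},\qquad
W_+=\begin{bmatrix}1&sq\\t/q&1\end{bmatrix},
\]
with all off-diagonal entries free. Put $\tau=st\in(-1,1)$.

If $t=0$, increase the upper right entry of $W$ and decrease that of $W_-$ by the same amount, until one of them reaches modulus one. The product is unchanged, contrary to (E3). The case $s=0$ is symmetric. Hence $\tau\ne0$.

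We will perturb the outer two layers so that the middle layer moves into the interior of $\B$. For $u,v\in\R$, let
\[
A=A(u,v)=\begin{bmatrix}-\tau qu&su\\tv&-\tau v/q\end{bmatrix},\qquad
C=\begin{bmatrix}-\tau qu&sv\\tu&-\tau v/q\end{bmatrix}.
\]
Direct multiplication gives
\begin{equation}\label{eq:first}
\diag(AW_-)=\diag(W_+C)=0,\qquad
\diag(WA)=\diag(CW)=\tau(v-qu)\,(1,-1/q).
\end{equation}
In particular, $\tr(GWA)=\tr(GCW)=0$. We also have $\tr(GW)=1$ and $\det A=\det C=-\tau(1-\tau)uv$. By the Cayley--Hamilton theorem,
\[
\tr(GWA^2)=\tr(GC^2W)=\tau(1-\tau)uv.
\]
Moreover,
\[
\diag(CWA)=\tau\bigl(v^2-2\tau quv+\tau q^2u^2,\ \ u^2-2\tau uv/q+\tau v^2/q^2\bigr).
\]
For $T:=C^2W-CWA+WA^2$, it follows that
\[
\eta:=\tr(GT)=\tau\bigl(2uv-b(1+\tau q)u^2-a(1+\tau/q)v^2\bigr).
\]
This quadratic form is indefinite, because
\[
ab(1+\tau q)(1+\tau/q)=(a+\tau b)(b+\tau a)<1.
\]
Choose $u,v$ with $\eta<0$. The vector $\diag(T)-(\eta,\eta)$ is orthogonal to $(a,b)$, so it is a multiple of $(1,-1/q)$. By \eqref{eq:first}, it equals $\diag(WA')$ for some $A'=A(0,v')$.

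Replace $W_-$ by $(I+\varepsilon A+\varepsilon^2A')W_-$ and $W_+$ by $W_+(I-\varepsilon C)$. Both keep their unit diagonals, so they remain in $\B$ for small $\varepsilon$. To preserve the product, replace $W$ by
\[
(I-\varepsilon C)^{-1}W(I+\varepsilon A+\varepsilon^2A')^{-1}
=W+\varepsilon(CW-WA)+\varepsilon^2(T-WA')+O(\varepsilon^3).
\]
Both diagonal entries of this matrix are $1+\eta\varepsilon^2+O(\varepsilon^3)$. For small $\varepsilon>0$ it lies in the interior of $\B$ and can be scaled up, contrary to (E1).
\end{proof}

\begin{lemma}\label{lem:states}
The states $S_4,\dots,S_{L-4}$ take at most $228$ values, none of them a scalar matrix. For an inner layer, the pair $(S_{k-1},S_k)$ leaves at most $32$ possibilities for $W_k$.
\end{lemma}

\begin{proof}
Let $W_k$ and $W_{k+h+1}$ be successive tight layers, so that $0\le h\le2$ by Lemma~\ref{lem:loose}. The state $S_k$ has a column with entries of equal modulus. After relabeling,
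\[
S_k=\begin{bmatrix}a&x\\a&b\end{bmatrix},\qquad b=1-a,\qquad x=b-\delta/a,
\]
where $a,b>0$ because $G_k$ is invertible. Relabel the $h$ loose layers as before. Each conjugates the state by $G=\diag(a,b)$, so with $q=b/a$,
\[
S_{k+j}=G^{-j}S_kG^j=\begin{bmatrix}a&xq^j\\aq^{-j}&b\end{bmatrix},\qquad0\le j\le h.
\]
The state $S_{k+h}$ has a row with entries of equal modulus. If it is the second row, then $a=\frac12$. If it is the first, then
\[
\bigl(a(1-a)-\delta\bigr)(1-a)^h=\pm a^{h+2}.
\]
Since $\delta\ne0$, these are nontrivial polynomial equations in $a$, of degree at most $h+2$. The number $\delta$ is the same throughout the network, so $a$ takes at most $1+2(2+3+4)=19$ values. There are three values of $j$ and four distinct conjugations by signed permutations, which gives at most $228$ states. None is scalar, as $aq^{-j}\ne0$. By Lemma~\ref{lem:loose}, the first tight layer has index at most $4$ and the last has index at least $L-3$. The count therefore covers $S_4,\dots,S_{L-4}$.

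For the second claim, $G_k$ has a zero entry, and the $\ell_1$ norms of its rows and columns are the diagonal entries of $S_{k-1}$ and $S_k$. The position of a zero and the signs of the other three entries thus determine $G_k$. They also determine $W_k=S_kG_k^{-1}$.
\end{proof}

\subsubsection{Rearrangement and Repeated Squaring}

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
The case $N=1$ is immediate, and \eqref{eq:rankone} handles singular $M$. Suppose $M$ is invertible. Using the factor $\lambda$, we may replace $M$ by its largest positive multiple in the compact set $\B^N$.

Choose the largest $j\ge0$ such that $L=N-2j\ge1$ and $M'=2^{-j}M\in\B^L$. As $M=(H^2)^jM'$, it suffices to treat $M'$, and we may assume $L\ge9$. Choose a factorization of $M'$ satisfying (E3). It satisfies (E1) because $2^j\B^L\subseteq\B^N$, and (E2) because $j$ is maximal.

View $W_5,\dots,W_{L-4}$ as a walk in a directed multigraph. Its vertices are the distinct states among $S_4,\dots,S_{L-4}$, and its edges are the distinct triples $(S_{k-1},W_k,S_k)$. By Lemma~\ref{lem:states}, it has $V\le228$ vertices and at most $32V^2$ edges.

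The product along any walk depends only on its endpoints and on how often it uses each edge. To see this, choose for every vertex $S$ an invertible $P_S$ with $S=P_SS_4P_S^{-1}$. For an edge $(S,W,S')$, the matrix $P_{S'}^{-1}WP_S$ commutes with $S_4$. Since $S_4$ is a nonscalar $2\times2$ matrix, all these matrices are polynomials in $S_4$, and so they commute with each other. The matrices $P_S$ at intermediate vertices cancel in the product, which proves the assertion.

Now cut our walk at the first visit to each vertex, obtaining at most $V$ pieces. If its length exceeds $V^2$, some piece contains a closed subwalk of length between $1$ and $V$. Deleting this subwalk preserves the endpoints and the set of visited vertices. Repeat until the length is at most $V^2$. Then, for each distinct deleted subwalk, reinsert all its copies consecutively at one visit of the shortened walk to its starting vertex.

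The resulting walk has the original endpoints and edge counts, and hence the original product and length. It consists of at most $V^2$ single edges and one power of each distinct deleted subwalk. The number of closed walks of length at most $V$ is bounded by an absolute constant. Adding the eight omitted layers and $(H^2)^j$, and padding with zero exponents, gives the normal form.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
We first describe $\B^N$. For $1\le i,\ell\le\kappa$, introduce a matrix $B_{i\ell}\in\B^\ell$ through its $\ell$ factors, and an integer $n_{i\ell}$ through $\lfloor\log_2N\rfloor+1$ binary digits. Impose
\[
M=\lambda\prod_{i=1}^\kappa\prod_{\ell=1}^\kappa B_{i\ell}^{n_{i\ell}},\qquad
|\lambda|\le1,\qquad\sum_{i,\ell}\ell\,n_{i\ell}=N.
\]
Every solution has $M\in\B^N$, and Proposition~\ref{prop:normal} shows that every element of $\B^N$ occurs. A power with binary digits $\beta_j$ is computed as
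\[
\prod_j\bigl(I+\beta_j(B^{2^j}-I)\bigr),
\]
where the matrices $B^{2^j}$ are obtained by repeated squaring. This is a description of size $O(1+\log N)$.

For general $d_0,d_N$ and hidden width two, the predictors are $W_NM'W_1$ with $M'\in\B^{N-2}$, where $\B^0=\{I\}$. The two outer layers and the multiplications by them add $O(d_0d_N)$ variables. Lemma~\ref{lem:up} completes the proof.
\end{proof}

\section{Conclusion}

The depth independence established in \cite{PY} survives weight clipping only when some layer has a single neuron. For rank-one lifts, the cost of depth is logarithmic at hidden width two and linear at every fixed odd width of at least three, with matching upper and lower bounds.

Two gaps remain. For lifts that use many atoms, our lower bounds are the cube roots of our upper bounds. For a constant even hidden width of at least four, the least order of a rank-one lift lies between $\Omega(\log N)$ and $O(N)$, and we do not know its rate of growth.

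\end{document}
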